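\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}
\usepackage[authoryear,round]{natbib}

\newcommand{\diag}{\mathrm{Diag}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathds{1}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\RCV}{\mathrm{RCV}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{property}{Property}[section]
\newtheorem{definition}{Definition}[section]

\title{Leave-One-Out Cross-Validation and the Sine Process\\
in Large Gaussian Covariance Matrix Estimation}
\author{Claude}
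\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leave-one-out cross-validation is known from simulations to clean the eigenvalues of a large sample covariance matrix poorly. We compute its limiting Frobenius error for Gaussian data with a regular population spectrum, when the ratio of the dimension to the sample size tends to $q\in(0,1)$. The result covers every fixed fold size and both standard versions of the estimator. A typical cleaned eigenvalue equals the oracle eigenvalue times a random factor that survives the average over the folds. This factor is an explicit functional of the $\mathrm{Sine}_1$ process of local eigenvalue spacings. It depends on the population only through one angle, the argument of the complex number whose modulus gives the Ledoit-P\'ech\'e formula. The excess over the oracle error is always strictly positive. For an identity population and small $q$, the error is at least of order $q\log(1/q)$, against $q$ for the uncleaned sample covariance. For the rotational invariant leave-one-out estimator, the minimum variance portfolio loss diverges with the dimension.
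\end{abstract}

\section{Introduction}

Portfolio selection, signal detection and many other multivariate methods need a covariance matrix whose dimension $n$ is comparable to the number $t$ of observations. The sample eigenvalues are then too dispersed. The usual remedy is to correct them and keep the sample eigenvectors, which gives a Rotational Invariant Estimator (RIE); see \citet{bun2017} for a review. The best correction for the Frobenius error is called the oracle. \citet{lp2011} found its high-dimensional limit, and \citet{lw2012} turned this limit into the Non-Linear Shrinkage (NLS) estimator.

An oracle eigenvalue is the variance of new data along a sample eigenvector, so Cross-Validation (CV) is a natural way to estimate it \citep{abadir2014,lam2016,bartz2016}. One computes eigenvectors on a train set and variances along them on a test set of size $t_\out$. \citet{lam2016} showed that one split, the holdout, matches the NLS when $t_\out$ grows at a suitable rate. \citet{lbp2025} expressed the expected holdout error for Gaussian data through the oracle eigenvalues of the train set. Their formula has a noise term proportional to $1/t_\out$, and for a white inverse Wishart population it gives an optimal split of order $\sqrt n$. \citet{lcb2025} extended the computation to rotationally invariant noise.

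The $k$-fold estimator averages $k=t/t_\out$ holdout estimators. If the folds behaved independently, the noise term would be divided by $k$, and Leave-One-Out (LOO) CV, which has the largest train sets, would be the best choice. Simulations show otherwise. \citet{lw2012} found that LOO does not compete with the NLS, and the $k$-fold error curve of \citet{lbp2025} has its minimum at an intermediate $k$. \citet{bartz2016} observed that the LOO errors are largest where two sample eigenvalues almost coincide, gave a heuristic explanation in dimension two, and left the theory open. The results above give only upper bounds on the $k$-fold error. To our knowledge, the error of LOO has not been computed, nor shown to stay above that of the oracle.

In this paper, we derive the limiting error for every fixed $t_\out$. We assume Gaussian data, $n/t\to q\in(0,1)$, and the regularity conditions on the population spectrum that are standard for local laws (Assumption~\ref{ass}). Let $\rho$ be the limiting density of the sample eigenvalues, $g$ its Stieltjes transform, and $\zeta(\lambda)=1-q+q\lambda g(\lambda-i0)$. The Ledoit-P\'ech\'e formula $\xi(\lambda)=\lambda/|\zeta(\lambda)|^2$ uses the modulus of $\zeta$. We find that CV also depends on its argument $\theta(\lambda)$:
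\begin{equation}\label{eq:intro}
\text{CV error}\;\longrightarrow\;\text{oracle error}+\int\xi(\lambda)^2\,\kappa_{t_\out}\big(\theta(\lambda)\big)\,\rho(\lambda)\,d\lambda .
\end{equation}
There is one function $\kappa_{t_\out}$ for each of the two versions of the estimator. It is defined from the $\mathrm{Sine}_1$ process and depends neither on the population nor on $q$. The leading order of the error is therefore governed by the spectrum at the scale $1/n$ of individual spacings, which the limiting density does not describe.

We draw three consequences under the same assumptions. First, $\kappa_{t_\out}>0$, so Lam's condition $t_\out\to\infty$ remains necessary even if one averages over all possible splits. Second, for an identity population and small $q$, CV with a fixed fold size is worse than no cleaning, by a factor at least of order $\log(1/q)$. Third, the minimum variance portfolio loss of the rotational invariant LOO estimator tends to infinity.

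From random matrix theory we use the eigenvalue rigidity of \citet{ky2017} and the eigenvector overlaps of \citet{linpan2024}. We also need the $\mathrm{Sine}_1$ limit around a typical eigenvalue for real data with a general population. We know no reference for it, and we prove it by optimal transport from the white case. The use of convexity for this purpose comes from work on log-gases \citep{bey2014,ehl2021}. For $t_\out=1$, the map from the full spectrum to the train spectrum in our limit is a step of the bead process of \citet{nv2021}. Our treatment of distant eigenvalues is in the spirit of \citet{aw2015}.

Section~\ref{sec:def} defines the estimators and the limiting objects. Section~\ref{sec:main} proves formula~\eqref{eq:intro} and then derives its consequences.

\section{Definitions}\label{sec:def}

\subsection{Sample covariance and oracle estimator}

Let $\bm X\in\mathbb R^{n\times t}$ be the data matrix and $\bm E=\bm X\bm X^T/t=\bm V\bm\Lambda\bm V^T$ the sample covariance, with eigenvalues $\lambda_1<\dots<\lambda_n$ and eigenvectors $\bm v_i$. We write $\tau=\frac1n\Tr$, and $\diag$ for the diagonal part of a matrix. The Frobenius error of an estimator $\bm\Xi$ of the population covariance $\bm\Sigma$ is $\tau((\bm\Xi-\bm\Sigma)^2)$. Among matrices with eigenvectors $\bm V$, it is minimized by the oracle $\bm\Xi^O$, whose eigenvalues are $d_i=\bm v_i^T\bm\Sigma\bm v_i$.

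For $q\in(0,1)$ and a law $H$ with compact support in $(0,\infty)$, the Marchenko-Pastur equation
\begin{equation}\label{eq:mp}
g(z)=\int\frac{dH(\sigma)}{z-\sigma(1-q+qzg(z))},\qquad g(z)=\int\frac{\rho(x)\,dx}{z-x},
\end{equation}
defines a continuous probability density $\rho$ with compact support in $(0,\infty)$ \citep{sc1995}.

\begin{definition}
Let $\zeta(\lambda)=1-q+q\lambda g(\lambda-i0)$, so that $\Im\zeta=\pi q\lambda\rho$. Where $\rho(\lambda)>0$, we set
\begin{equation}
\xi(\lambda)=\frac{\lambda}{|\zeta(\lambda)|^2},\qquad\theta(\lambda)=\arg\zeta(\lambda)\in(0,\pi).
\end{equation}
\begin{flushright}(shrinkage function and angle)\end{flushright}
\end{definition}

We write $g_n,\rho_n,\zeta_n,\xi_n$ for the same objects built from $q_n=n/t$ and the empirical spectral distribution of $\bm\Sigma$. We call $\gamma_i$ the quantile of $\rho_n$ of order $(i-\frac12)/n$.

\begin{assumption}\label{ass}
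There is a constant $c>0$ such that the following hold for large $n$.
\begin{itemize}
\item[(H1)] The columns of $\bm X$ are i.i.d.\ $\mathcal N(0,\bm\Sigma)$, and $n/t\to q\in(0,1)$.
\item[(H2)] $\bm\Sigma$ is non-random, its eigenvalues lie in $[c,1/c]$, and their empirical distribution converges to $H$.
\item[(H3)] The edges $e$ of the support of $\rho_n$ are at distance at least $c$ from $0$ and from each other, and $|1-\sigma\zeta_n(e)/e|\ge c$ for every eigenvalue $\sigma$ of $\bm\Sigma$. For every $\delta>0$, $\rho_n$ has a positive lower bound, uniform in $n$, on the part of its support at distance at least $\delta$ from the edges.
\end{itemize}
\end{assumption}

Condition (H3) is the regularity condition of \citet{ky2017} and \citet{linpan2024}. It holds for $\bm\Sigma=\Id$, and we check it for the white inverse Wishart in Section~\ref{sec:iw}. We write $A\prec B$ if $\mathbb P(|A|>n^\varepsilon B)\le n^{-D}$ for all $\varepsilon,D>0$ and large $n$, uniformly in the indices involved.

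\begin{theorem}\label{thm:known}
Under Assumption~\ref{ass},
\begin{gather}
\sup_x\Big|\#\{i:\lambda_i\le x\}-n\int_0^x\rho_n\Big|\prec1,\label{eq:rig}\\
d_i-\xi_n(\gamma_i)\prec n^{-1/6},\qquad
\bm v_i^T\bm\Sigma^{-1}\bm v_i-\frac{1-q_n}{\gamma_i}-2q_n\Re g_n(\gamma_i)\prec n^{-1/6}.\label{eq:overlap}
\end{gather}
\begin{flushright}(rigidity and overlaps)\end{flushright}
\end{theorem}

Equation~\eqref{eq:rig} is the rigidity theorem of \citet{ky2017}, written for the counting function. Equation~\eqref{eq:overlap} is Corollary~2.3 of \citet{linpan2024}, applied to $\bm\Sigma$ and $\bm\Sigma^{-1}$ and simplified with \eqref{eq:mp}. Equation~\eqref{eq:mp} is non-degenerate where $\rho>0$ \citep{sc1995}, so the implicit function theorem gives $\zeta_n\to\zeta$, with all derivatives, on compact subsets of $\{\rho>0\}$. In particular, the oracle error $\tau(\bm\Sigma^2)-\frac1n\sum_id_i^2$ converges in $L^1$ to
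\begin{equation}
\mathcal E^O=\int\sigma^2dH(\sigma)-\int\xi(\lambda)^2\rho(\lambda)\,d\lambda .
\end{equation}

\subsection{Cross-validation estimators}

From now on we write $m=t_\out$. The two versions of CV are those of \citet{lbp2025}.

\begin{definition}
Split the observations into $k=t/m$ folds of size $m$. Let $\bm E_{\out,l}$ be the sample covariance of fold $l$, and $\bm E_{\inn,l}$ that of the other observations. Let $\bm V_{\inn,l}$ contain the eigenvectors of $\bm E_{\inn,l}$, by increasing eigenvalue. The holdout eigenvalues and holdout estimator of fold $l$ are
$\bm\Lambda^H_l=\diag(\bm V_{\inn,l}^T\bm E_{\out,l}\bm V_{\inn,l})$ and $\bm\Xi_l^H=\bm V_{\inn,l}\bm\Lambda_l^H\bm V_{\inn,l}^T$. We set
\begin{equation}
\bm\Xi^{\CV}=\frac1k\sum_{l=1}^k\bm\Xi^H_l,\qquad
\bm\Xi^{\RCV}=\bm V\Big(\frac1k\sum_{l=1}^k\bm\Lambda^H_l\Big)\bm V^T .
\end{equation}
\begin{flushright}($k$-fold and rotational invariant $k$-fold estimators)\end{flushright}
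\end{definition}

LOO is the case $m=1$. The symbol $\bullet$ stands for either $\CV$ or $\RCV$.

\subsection{The sine process}

Let $\mathcal X$ be the $\mathrm{Sine}_1$ point process with intensity $1$. Under its Palm measure, that is, seen from a typical point, we write its points as $\bm a=(\dots<a_{-1}<a_0=0<a_1<\dots)$. The two are linked by Campbell's formula, $|B|\,\E f(\bm a)=\E\sum_{x\in\mathcal X\cap B}f(\mathcal X-x)$. The shift is $T\bm a=(a_{j+1}-a_1)_j$. We use three known facts.

\begin{property}\leavevmode
\begin{itemize}
\item[(S1)] The law of $\bm a$ is invariant and ergodic under $T$. The spacing $a_1$ has mean $1$ and moments of all orders. The number variance grows logarithmically, so $a_j=j+O(|j|^{2/3})$ a.s.\ \citep{mehta2004,dvj2008}.
\item[(S2)] The points of $\mathcal X$ outside a bounded interval determine the number of points inside. Given them, the points inside have a density proportional to $\prod_{i<j}|x_i-x_j|\prod_i\omega(x_i)$, where $\omega$ is positive and continuous in the interior of the interval \citep{dhlm2021}.
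\item[(S3)] For $\bm\Sigma=\Id$, the point process $\{n\rho_n(x_n)(\lambda_i-x_n)\}_i$ converges in law to $\mathcal X$, for every sequence $x_n$ in a compact subset of $\{\rho>0\}$ \citep{jv2011}.
\end{itemize}
\end{property}

By (S1), the limit $s(\bm a)=\lim_L\sum_{0<|j|\le L}1/a_j$ exists. Now fix $m\ge1$ and $\theta\in(0,\pi)$. Let $(\bm h_j)_{j\in\mathbb Z}$ be i.i.d.\ standard Gaussian vectors of $\mathbb R^m$, independent of $\bm a$, and consider the $m\times m$ matrix
\begin{align}
\bm F(y)&=\lim_{L\to\infty}\sum_{|j|\le L}\frac{\bm h_j\bm h_j^T}{a_j-y}-\pi\cot\theta\;\Id\label{eq:F}\\
&=-\frac{\bm h_0\bm h_0^T}{y}+\big(s(\bm a)-\pi\cot\theta\big)\Id+\sum_{j\ne0}\frac{\bm h_j\bm h_j^T-\Id}{a_j}+\sum_{j\ne0}\frac{y\,\bm h_j\bm h_j^T}{a_j(a_j-y)}.\label{eq:Fexp}
\end{align}
Both series in \eqref{eq:Fexp} converge a.s.\ because $\sum_{j\neq0} a_j^{-2}<\infty$. Let $n_+$ denote the number of positive eigenvalues of a matrix, and set
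\begin{equation}\label{eq:count}
\nu(y)=\max\{j:a_j<y\}+n_+(\bm F(y)).
\end{equation}

\begin{property}\label{prop:jumps}
Almost surely, $\nu$ is a non-decreasing step function with unit jumps, none of them at a point of $\bm a$. The jump from $j-1$ to $j$ is at a point $y_j\in(a_{j-m},a_j)$, and $\ker\bm F(y_j)$ is spanned by one unit vector $\bm c_j$.
\end{property}

\begin{proof}
Between two poles, $\bm F'$ is positive definite, so $\nu$ jumps by $\dim\ker\bm F(y)$ at $y$. Condition on everything except $\bm h_1,\dots,\bm h_m$. The map $(\bm h_1,\dots,\bm h_m)\mapsto\bm F(y)$ is a submersion where these vectors are linearly independent. The symmetric matrices of corank at least $2$ have codimension $3$, and $y$ is a single parameter. Hence a.s.\ no $\bm F(y)$ has corank at least $2$.

When $y$ crosses $a_j$, one eigenvalue of $\bm F$ passes from $+\infty$ to $-\infty$. The others tend, on both sides, to the eigenvalues of the regular part of $\bm F$ at $a_j$ compressed to $\bm h_j^\perp$. Given $\bm a$, this regular part has a density and is independent of $\bm h_j$, so these limits are a.s.\ non-zero. Thus $\nu$ does not jump at $a_j$. The bounds on $y_j$ follow from $0\le n_+\le m$.
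\end{proof}

The points $y_j$ will be the limits of the train eigenvalues. The next definition gives the limits of the holdout eigenvalues, divided by $\xi$, and of the squared overlaps between the two eigenbases.

\begin{definition}
Let
\begin{equation}\label{eq:wo}
w_j=\frac{\pi^2}{m\sin^2\theta}\;\frac1{\bm c_j^T\bm F'(y_j)\bm c_j},\qquad
o_{ij}=\frac{(\bm h_i^T\bm c_j)^2}{(a_i-y_j)^2\;\bm c_j^T\bm F'(y_j)\bm c_j},
\end{equation}
so that $\sum_io_{ij}=1$. With $\E_h$ the expectation over the vectors $\bm h_j$ only, we set
\begin{equation}
\Phi^{\RCV}_{m,\theta}(\bm a)=\E_h[w_0],\qquad
\Phi^{\CV}_{m,\theta}(\bm a)=\E_h\Big[\sum_jo_{0j}w_j\Big],\qquad
\kappa^\bullet_m(\theta)=\E\big[(\Phi^\bullet_{m,\theta}(\bm a)-1)^2\big].
\end{equation}
\begin{flushright}(local factors)\end{flushright}
\end{definition}

By \eqref{eq:F}, the construction commutes with the shift: replacing the index $0$ by $i$ gives $\Phi^\bullet_{m,\theta}(T^i\bm a)$.

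\section{Derivation of the Estimation Error for Folds of Fixed Size}\label{sec:main}

\subsection{General case}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, fix $m\ge1$, and let $t\to\infty$ along multiples of $m$. For both versions of CV,
\begin{equation}\label{eq:main}
\tau\big((\bm\Xi^\bullet-\bm\Sigma)^2\big)\;\longrightarrow\;\mathcal E^O+\int\xi(\lambda)^2\,\kappa_m^\bullet\big(\theta(\lambda)\big)\,\rho(\lambda)\,d\lambda\qquad\text{in }L^1,
\end{equation}
and the integral is finite and strictly positive. Moreover, the empirical spectral distribution of $\bm\Xi^\bullet$ converges weakly, in probability, to the law of $\xi(\lambda)\,\Phi^\bullet_{m,\theta(\lambda)}(\bm a)$, where $\lambda$ has density $\rho$ and is independent of $\bm a$.
\end{theorem}

The proof has five steps. We replace the average over the folds by a conditional expectation given $\bm E$. We then describe the spectrum near a typical eigenvalue, and the effect of the eigenvalues far from it. Next we pass to the limit in one fold. Finally we show that $\kappa^\bullet_m>0$.

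\subsubsection{Averaging over the folds}

The law of $\bm X$ is invariant under rotations on the right. We may therefore write $\bm X=\sum_{i=1}^n\sqrt{t\lambda_i}\,\bm v_i\bm U_i^T$, where $(\bm U_i)_{n-t<i\le n}$ are the columns of a Haar orthogonal $t\times t$ matrix $\bm U$ independent of $(\bm V,\bm\Lambda)$. We set $\lambda_i=0$ for $n-t<i\le0$.

Consider one fold, and drop its label. Let $\bm b_i\in\mathbb R^m$ be the restriction of $\sqrt t\,\bm U_i$ to this fold, so that $\sum_{n-t<i\le n}\bm b_i\bm b_i^T=t\Id$. Let $\bm B$ be the $n\times m$ matrix with rows $\sqrt{\lambda_i}\,\bm b_i^T$. Then
\begin{equation}\label{eq:fold}
\frac{t-m}t\,\bm V^T\bm E_\inn\bm V=\bm\Lambda-\frac1t\bm B\bm B^T,\qquad\bm V^T\bm E_\out\bm V=\frac1m\bm B\bm B^T .
\end{equation}
Define $\ell_i^{\RCV}=(\bm\Lambda^H)_{ii}$ and $\ell_i^{\CV}=\bm v_i^T\bm\Xi^H\bm v_i$. Both are functions of $\bm\Lambda$ and $\bm B$ only, and we set $\bar\ell_i^\bullet=\E[\ell_i^\bullet\mid\bm\Lambda]$. Given the train set, each holdout eigenvalue is a $\chi^2_m/m$ variable times a number at most $\|\bm\Sigma\|$. By Jensen's inequality,
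\begin{equation}\label{eq:fourth}
\frac1n\sum_i\E(\bar\ell_i^\bullet)^4\le\frac1n\sum_i\E(\ell_i^\bullet)^4\le\E\,\tau\big((\bm\Xi^H)^4\big)\le105\|\bm\Sigma\|^4 .
\end{equation}

\begin{proposition}\label{prop:avg}
For $t\ge2m$, the matrix $\bar{\bm\Xi}^\bullet=\E[\bm\Xi^\bullet\mid\bm V,\bm\Lambda]$ equals $\sum_i\bar\ell_i^\bullet\bm v_i\bm v_i^T$, and
\begin{equation}\label{eq:avg}
\E\,\tau\big((\bm\Xi^\bullet-\bar{\bm\Xi}^\bullet)^2\big)\le3\|\bm\Sigma\|^2\Big(\frac1k+\frac{m^2}{t-2m+1}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Changing the sign of $\bm U_i$ changes the sign of the off-diagonal entries in row and column $i$ of $\bm V^T\bm\Xi^H\bm V$. Their conditional means therefore vanish, which gives the first claim.

Write $r(Y,Z)$ for the largest correlation between a function of $Y$ and a function of $Z$. The law of total covariance gives
\begin{equation}\label{eq:subadd}
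r\big((Y_1,Y_2),Z\big)\le r(Y_1,Z)+\operatorname{ess\,sup}\,r(Y_2,Z\mid Y_1),
\end{equation}
a simple case of the tensorization studied by \citet{peyre2010}. For a uniform pair of orthogonal unit vectors of $\mathbb R^d$, we have $r=1/(d-1)$. Indeed, the conditional expectation is the spherical Radon transform. It vanishes on odd harmonics, and has eigenvalue $\prod_{i=1}^j\frac{-(2i-1)}{d+2i-3}$ on harmonics of degree $2j$.

Given at most $2m-2$ other rows, two rows of $\bm U$ form such a pair with $d\ge t-2m+2$. Iterating \eqref{eq:subadd} gives $r\le m^2/(t-2m+1)$ for two disjoint blocks of $m$ rows. Given $(\bm V,\bm\Lambda)$, each entry of $\bm\Xi_l^H$ or $\bm\Lambda^H_l$ is a function of the rows of fold $l$. Summing the conditional variances of the entries, and using $\E\,\tau((\bm\Xi^H)^2)\le3\|\bm\Sigma\|^2$, proves \eqref{eq:avg}.
\end{proof}

\subsubsection{Spacings near a typical eigenvalue}

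Let $I$ be uniform on $\{1,\dots,n\}$ and independent of the data. The probability that $\rho(\lambda_I)=0$ tends to zero, and we disregard this event. Set
\begin{equation}
a^n_j=n\rho(\lambda_I)(\lambda_{I+j}-\lambda_I)\quad\text{for }n-t<I+j\le n .
\end{equation}
Sums involving $a_j^n$ run over these $t$ indices, and $1/a_j^n=0$ for the others.

\begin{proposition}\label{prop:sine}
Under Assumption~\ref{ass}, $(\lambda_I,(a_j^n)_j)$ converges to $(\lambda,\bm a)$ in finite-dimensional distributions, where $\lambda$ has density $\rho$ and is independent of $\bm a$.
\end{proposition}

\begin{proof}
Let $N=\lfloor n^{1/6}\rfloor$, and let $i_0=i_0(n)$ be any sequence with $\gamma_{i_0}$ in a compact subset of $\{\rho>0\}$. Define $\bm u\in\mathbb R^n$ by
\[
u_j=n\rho_n(\gamma_{i_0})(\lambda_{i_0+j}-\gamma_{i_0}),\qquad1\le i_0+j\le n .
\]
Define $\bm u'$ in the same way for $\bm\Sigma=\Id$, with the same $n$, $t$ and $i_0$. In this proof, primes refer to that white model. The ratio $i_0/n$ stays away from $0$ and $1$, so $i_0$ is also a bulk index there. By \eqref{eq:rig},
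\begin{equation}\label{eq:rigu}
u_j-j\prec1,\qquad u'_j-j\prec1\qquad(|j|\le5N).
\end{equation}
It suffices to show that the spacings of $\bm u$ around a uniform index $j\in[-N,N]$ converge in law to those of $\bm a$. Indeed, such windows cover all but an arbitrarily small fraction of the indices, and $\lambda_{i_0+j}-\gamma_{i_0}\to0$ on each window.

\emph{The white model.} Let $\varphi$, with values in $[0,1]$, be a continuous function of finitely many spacings around a point, and let $\varphi_j$ be its value at $u'_j$. By (S3), Fatou's lemma and Campbell's formula,
\[
\liminf_n\inf_{|x|\le N}\E\sum_j\varphi_j\Id_{\{x<u'_j<x+1\}}\ge\E\varphi(\bm a).
\]
Integrating over $|x|\le N-\sqrt N$ and using \eqref{eq:rigu} gives $\liminf\frac1{2N+1}\sum_{|j|\le N}\E\varphi_j\ge\E\varphi(\bm a)$. The same holds for $1-\varphi$, which proves the claim for $\bm u'$. It remains to couple $\bm u$ and $\bm u'$ so that most of their spacings are close.

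\emph{The gradient of the density.} The ordered eigenvalues have a density proportional to
\[
\prod_{i<l}(\lambda_l-\lambda_i)\prod_i\lambda_i^{(t-n-1)/2}\int\exp\Big(-\frac t2\sum_i\lambda_i\bm v_i^T\bm\Sigma^{-1}\bm v_i\Big)d\bm V .
\]
The density $f$ of $\bm u$ therefore vanishes on the boundary of its convex support and has an integrable gradient. With $i=i_0+j$,
\begin{equation}
G_j:=\partial_j\log f=\sum_{l\ne j}\frac1{u_j-u_l}+e_j,\qquad
e_j=\frac1{n\rho_n(\gamma_{i_0})}\Big(\frac{t-n-1}{2\lambda_i}-\frac t2\E[\bm v_i^T\bm\Sigma^{-1}\bm v_i\mid\bm\Lambda]\Big).
\end{equation}
Each $\E e_j^2$ is bounded by a power of $n$. We claim that
\begin{equation}\label{eq:rj}
r_j:=\sum_{|l-j|>N}\frac1{u_j-u_l}+e_j\prec\frac1N\qquad(|j|\le4N).
\end{equation}
Conditional expectations preserve $\prec$ for bounded variables. By \eqref{eq:overlap}, the bracket in $e_j$ is thus $-n\Re g_n(\gamma_i)$ up to an error $\prec n/N$.

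In $\sum_{|l-i|>N}(\lambda_i-\lambda_l)^{-1}$, taken over $1\le l\le n$, replace the cutoff by $|\lambda_l-\lambda_i|>N/(n\rho_n(\gamma_i))$. This changes a number $\prec1$ of terms, each of order $n/N$. Integration by parts with \eqref{eq:rig} then replaces the sum by the integral against $n\rho_n$, with error $\prec n/N$. The principal value over the excluded interval is $O(N)$, because $\rho_n$ is smooth there. So the sum is $n\Re g_n(\gamma_i)$ up to an error $\prec n/N$. This proves \eqref{eq:rj}, and the same bound holds for $r'_j$.

\emph{The coupling.} Let $\bm u'=\nabla\psi(\bm u)$ be the optimal transport for the quadratic cost, with $\psi$ convex. Almost surely, $\psi$ has a positive definite Hessian $\bm M$ at $\bm u$ in the sense of Alexandrov. The inverse map is also the gradient of a convex function, whose Hessian at $\bm u'$ is $\bm M^{-1}$ \citep{mccann1997}.

Take $\chi:\mathbb R\to[0,1]$ with Lipschitz constant $1/N$, equal to $1$ on $[-2N,2N]$ and to $0$ outside $[-3N,3N]$. Put $\Psi(x)=\int_0^x\chi^2$ and $\beta_j=\Psi(u_j)-\Psi(u_j')$. On each line parallel to the $j$th axis, $\Psi(\partial_j\psi)$ is bounded and non-decreasing, so the singular part of its derivative is non-negative. Integration by parts gives
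\[
\E[\Psi(u_j)G_j]=-\E[\chi(u_j)^2],\qquad-\E[\Psi(u'_j)G_j]\ge\E[\chi(u_j')^2M_{jj}].
\]
The same relations hold with the two models exchanged and $\bm M^{-1}$ in place of $\bm M$. Since $M_{jj}(\bm M^{-1})_{jj}\ge1$, their sum gives
\[
\E[\beta_j(G_j-G_j')]\ge-\E\big[(\chi(u_j)-\chi(u'_j))^2\big].
\]
With \eqref{eq:rigu}, we obtain
\begin{equation}\label{eq:lower}
\E Q\ge-o(1),\qquad\text{where }Q=\sum_j\beta_j(G_j-G'_j).
\end{equation}

\emph{An upper bound on $Q$.} For $j>l$, let $\Delta=u_j-u_l$ and $\alpha^2=\int_0^1\chi(u_l+x\Delta)^2dx$ with $\alpha\ge0$. Define $\Delta'$ and $\alpha'$ in the same way. Then $\beta_j-\beta_l=\alpha^2\Delta-\alpha'^2\Delta'$, and $Q=\sum_{j>l}Q_{jl}+\sum_j\beta_j(e_j-e'_j)$ with
\begin{equation}\label{eq:pair}
Q_{jl}=(\beta_j-\beta_l)\Big(\frac1\Delta-\frac1{\Delta'}\Big)
=(\alpha-\alpha')^2-\Big(\alpha\sqrt{\frac\Delta{\Delta'}}-\alpha'\sqrt{\frac{\Delta'}\Delta}\Big)^2\le1 .
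\end{equation}
Let $\Omega$ be the event on which \eqref{eq:rigu} and \eqref{eq:rj} hold in both models with the factor $n^\varepsilon$, for $\varepsilon=1/100$. Its complement has probability smaller than any power of $n$. Since $Q_{jl}\le1$ and $|\beta_j|\le6N$, it contributes at most $o(1)$ to $\E Q$.

On $\Omega$, we have $|\beta_j|\le2n^\varepsilon$ for all $j$, and $\beta_j=0$ for $|j|>4N$. Hence
\[
Q=\sum_{\substack{0<j-l\le N\\|j|,|l|\le5N}}Q_{jl}+\sum_{|j|\le4N}\beta_j(r_j-r_j').
\]
The second sum is $O(n^{2\varepsilon})$. The first has $O(N^2)$ terms, and in each of them $|\alpha-\alpha'|\le2n^\varepsilon/N$ by the triangle inequality in $L^2[0,1]$. For the spacings $\Delta_j=u_{j+1}-u_j$ with $|j|\le N$, we have $\alpha=\alpha'=1$. Equations~\eqref{eq:lower} and~\eqref{eq:pair} now give
\[
\E\Big[\Id_\Omega\sum_{|j|\le N}\Big(\sqrt{\Delta_j/\Delta'_j}-\sqrt{\Delta'_j/\Delta_j}\Big)^2\Big]=O(n^{2\varepsilon})=o(N).
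\]
So $\Delta_j/\Delta'_j\to1$ in probability for a uniform $j\in[-N,N]$. The same holds for any fixed number of neighbouring spacings, which ends the proof.
\end{proof}

\subsubsection{Effect of the distant eigenvalues}

The angle $\theta$ enters through the sum $s_n=\sum_{j\ne0}1/a_j^n$, to which the whole spectrum contributes.

\begin{proposition}\label{prop:far}
Under Assumption~\ref{ass}, we have the following convergence in law in $\mathbb R\times\ell^2\times\mathbb R$:
\begin{equation}\label{eq:triple}
\big(\lambda_I,\ (1/a_j^n)_{j\ne0},\ s_n\big)\;\longrightarrow\;\big(\lambda,\ (1/a_j)_{j\ne0},\ s(\bm a)-\pi\cot\theta(\lambda)\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $\eta=L/n$. The double limit means $n\to\infty$ followed by $L\to\infty$. Let $\rho_{\bm E}$ be the empirical spectral distribution of $\bm E$, $g_{\bm E}$ its Stieltjes transform, and $P_\eta$ the Poisson kernel. We first show that
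\begin{equation}\label{eq:L1}
\E\|\rho_{\bm E}*P_\eta-\rho\|_{L^1}\to0\quad\text{in the double limit.}
\end{equation}
Cut the spectrum at every $b$th eigenvalue, starting from a uniform random offset. Let $\tilde\rho$ spread a mass $b/n$ uniformly over each resulting interval. Its total mass tends to $1$, and Proposition~\ref{prop:sine} gives $\E\int(\tilde\rho-\rho)_+\to\E(1-a_b/b)_+$. Moving a unit mass by a distance $\delta$ changes its convolution with $P_\eta$ by at most $\delta/\eta$ in $L^1$. Hence $\|(\rho_{\bm E}-\tilde\rho)*P_\eta\|_{L^1}\le b\lambda_n/L+O(b/n)$. Since $\rho*P_\eta\to\rho$ in $L^1$,
\[
\limsup_n\E\|\rho_{\bm E}*P_\eta-\rho\|_{L^1}\le2\,\E(1-a_b/b)_++Cb/L .
\]
Letting $L\to\infty$ and then $b\to\infty$ proves \eqref{eq:L1}.

The function $g_{\bm E}(x+i\eta)-g(x+i0)$ is the boundary value of the Stieltjes transform of $\rho_{\bm E}*P_\eta-\rho$. Fix $\delta>0$, and let $A$ be the set of $x$ where its modulus exceeds $\delta$. By \eqref{eq:L1} and Kolmogorov's weak $L^1$ inequality for the Hilbert transform, the Lebesgue measure of $A$ satisfies $\E|A|\to0$ in the double limit. At most $n|A|/\varepsilon$ of the intervals $[\lambda_i,\lambda_{i+1}]$ longer than $\varepsilon/n$ lie inside $A$. Since $a_1>0$ a.s., the interval $[\lambda_I,\lambda_{I+1}]$ contains a point outside $A$ with probability tending to $1$.

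Now let $S_n(z)=\sum_j(a_j^n-z)^{-1}$, which maps the upper half-plane to itself. Counting the $t-n$ zeros that we added to the spectrum,
\[
S_n(z)=-\frac{1-q_n+q_nxg_{\bm E}(x)}{q_nx\rho(\lambda_I)},\qquad x=\lambda_I+\frac z{n\rho(\lambda_I)} .
\]
Also $-\bar\zeta/(q\lambda\rho)=-\pi\cot\theta+i\pi$. Put $Y=L\rho(\lambda_I)$. With probability tending to $1$, there is thus $y\in[0,a^n_1]$ such that $S_n(y+iY)$ is within $\delta/\rho(\lambda_I)+o(1)$ of $-\pi\cot\theta(\lambda_I)+i\pi$. The hyperbolic distance from $y+iY$ to $iY$ tends to $0$, and $\delta$ is arbitrary. The Schwarz-Pick lemma gives
\begin{equation}\label{eq:S}
S_n(iY)+\pi\cot\theta(\lambda_I)-i\pi\to0\quad\text{in probability, in the double limit.}
\end{equation}

We have $\sum_{|a_j^n|\ge Y}(a_j^n)^{-2}\le2\Im S_n(iY)/Y$, which tends to $0$ by \eqref{eq:S}. With Proposition~\ref{prop:sine}, this gives the convergence in $\ell^2$. Finally,
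\[
s_n=\Re S_n(iY)+\sum_{j\ne0}f_Y(a^n_j),\qquad f_Y(a)=\frac{Y^2}{a(a^2+Y^2)} .
\]
The last sum is a continuous function of $Y$ and of $(1/a_j^n)\in\ell^2$. For fixed $L$, it therefore converges jointly with them to $\sum_{j\ne0}f_Y(a_j)$, where now $Y=L\rho(\lambda)$. The function $f_Y$ is odd, $|f_Y'(a)|\le3/a^2$, and $a_j+a_{-j}=O(j^{2/3})$. Pairing $j$ with $-j$, dominated convergence gives $\sum_{j\ne0}f_Y(a_j)\to s(\bm a)$ as $L\to\infty$. Together with \eqref{eq:S}, this proves \eqref{eq:triple}.
\end{proof}

\subsubsection{Limit of one fold}

\begin{proof}[Proof of the convergence in Theorem~\ref{thm:main}]
\emph{Exact formulas.} Let $\bm W(\mu)=\sum_{n-t<i\le n}\bm b_i\bm b_i^T/(\lambda_i-\mu)$, for $\mu>0$ outside the spectrum of $\bm E$. Since $\sum_i\bm b_i\bm b_i^T=t\Id$,
\[
\Id-\frac1t\bm B^T(\bm\Lambda-\mu)^{-1}\bm B=-\frac\mu t\bm W(\mu).
\]
Let $\mu_1<\dots<\mu_n$ be the eigenvalues of $\bm\Lambda-\bm B\bm B^T/t$. Additivity of inertia for Schur complements gives
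\begin{equation}\label{eq:inertia}
\#\{j:\mu_j<\mu\}=\#\{i\ge1:\lambda_i<\mu\}+n_+(\bm W(\mu)).
\end{equation}
If $\mu_j$ is not an eigenvalue of $\bm E$, there is a unit vector $\bm c$ with $\bm W(\mu_j)\bm c=0$. The associated eigenvector is $\bm x=(\bm\Lambda-\mu_j)^{-1}\bm B\bm c$. It satisfies $\bm B^T\bm x=t\bm c$ and $|\bm x|^2=\mu_j\bm c^T\bm W'(\mu_j)\bm c$. By \eqref{eq:fold},
\begin{equation}\label{eq:exact}
\ell_j^{\RCV}=\frac{t^2}{m\,\mu_j\,\bm c^T\bm W'(\mu_j)\bm c},\qquad
(\bm v_i^T\bm v_{\inn,j})^2=\frac{\lambda_i(\bm b_i^T\bm c)^2}{\mu_j(\lambda_i-\mu_j)^2\,\bm c^T\bm W'(\mu_j)\bm c},
\end{equation}
where $\bm v_{\inn,j}$ is the $j$th column of $\bm V_\inn$.

\emph{Passing to the limit.} By Skorokhod's representation, we may assume that \eqref{eq:triple} holds a.s. Take an independent Gaussian sequence $(\bm h_j)$, and realize the fold as
\[
\bm b_{I+j}=\bm A_n\bm h_j,\qquad\bm A_n=\Big(\frac1t\sum_l\bm h_l\bm h_l^T\Big)^{-1/2},
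\]
where the sum is over the $t$ admissible indices. Then $\bm A_n\to\Id$ in probability, and
\[
\bm F_n(y):=\frac1{n\rho(\lambda_I)}\bm W\Big(\lambda_I+\frac y{n\rho(\lambda_I)}\Big)=\bm A_n\sum_j\frac{\bm h_j\bm h_j^T}{a_j^n-y}\,\bm A_n .
\]
Expand this sum as in \eqref{eq:Fexp}; the coefficient of $\Id$ is $s_n$. Given the spectra, the convergence of $(1/a_j^n)$ in $\ell^2$ makes the first series converge in $L^2$. It makes the second converge in $L^1$, uniformly on compact sets that avoid $\bm a$. So $\bm F_n\to\bm F$ in probability, locally uniformly on $\mathbb C\setminus\bm a$, with $\theta=\theta(\lambda)$.

Along a subsequence this convergence is almost sure. Comparing \eqref{eq:inertia} with \eqref{eq:count} gives $n\rho(\lambda_I)(\mu_{I+j}-\lambda_I)\to y_j$ for each $j$. By Property~\ref{prop:jumps}, $y_j$ is not a pole and $\ker\bm F(y_j)$ has dimension one. The kernel vectors therefore converge up to sign, and so do the quantities in \eqref{eq:exact}. Using $1/(\lambda q^2\rho^2)=\xi\pi^2/\sin^2\theta$, we find, for fixed $i$ and $j$,
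\begin{equation}\label{eq:conv}
\ell_{I+j}^{\RCV}\to\xi(\lambda)w_j,\qquad(\bm v_{I+i}^T\bm v_{\inn,I+j})^2\to o_{ij}\qquad\text{in probability.}
\end{equation}
Quantities with an index outside $\{1,\dots,n\}$ are set to $0$. By \eqref{eq:fourth}, the first limit holds in $L^2$.

For the other version, $\ell^{\CV}_{I+i}=\sum_j(\bm v_{I+i}^T\bm v_{\inn,I+j})^2\ell_{I+j}^{\RCV}$ is a sum of non-negative terms. Let $Z_i=\xi(\lambda)\sum_jo_{ij}w_j$. By \eqref{eq:conv}, $(Z_i-\ell^{\CV}_{I+i})_+\to0$ in probability. Shift invariance and $\sum_lo_{l0}=1$ give
\[
\E Z_i=\E\Big[\xi(\lambda)w_0\sum_lo_{l0}\Big]=\lim_n\E\,\ell_I^{\RCV}=\lim_n\E\,\tau(\bm\Xi^H)=\lim_n\E\,\ell^{\CV}_{I+i}.
\]
By Scheff\'e's lemma, $\ell_{I+i}^{\CV}\to Z_i$ in $L^1$, hence in $L^2$ by \eqref{eq:fourth}. Taking $\E_h$, we obtain for both versions
\begin{equation}\label{eq:local}
\bar\ell^\bullet_{I+i}\to\xi(\lambda)\,\Phi^\bullet_{m,\theta(\lambda)}(T^i\bm a)\qquad\text{in }L^2 .
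\end{equation}

\emph{Summing over the spectrum.} We return to the original probability space. By \eqref{eq:overlap}, $d_{I+i}-\xi(\lambda_I)\to0$ in probability. Let $\varphi$ be bounded and continuous on $\mathbb R^2$, and let $\bar\varphi(\lambda)$ be the mean over $\bm a$ of $\varphi\big(\xi(\lambda),\xi(\lambda)\Phi^\bullet_{m,\theta(\lambda)}(\bm a)\big)$. For any bounded continuous $\tilde\varphi$ on $\mathbb R$,
\[
\E\Big|\frac1n\sum_i\big(\varphi(d_i,\bar\ell^\bullet_i)-\tilde\varphi(\lambda_i)\big)\Big|
\le\E\Big|\frac1L\sum_{i=0}^{L-1}\varphi(d_{I+i},\bar\ell^\bullet_{I+i})-\tilde\varphi(\lambda_I)\Big|+O(L/n).
\]
By \eqref{eq:local} and the ergodic theorem, the double limit of the right-hand side is $\int|\bar\varphi-\tilde\varphi|\rho$, which we can make arbitrarily small. Hence the empirical law of the pairs $(d_i,\bar\ell_i^\bullet)$ converges in probability to the law of $(\xi,\xi\Phi^\bullet)$. Now
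\[
\tau\big((\bar{\bm\Xi}^\bullet-\bm\Sigma)^2\big)=\tau(\bm\Sigma^2)-\frac1n\sum_id_i^2+\frac1n\sum_i(\bar\ell^\bullet_i-d_i)^2 .
\]
By \eqref{eq:fourth}, this converges in $L^1$ to the right-hand side of \eqref{eq:main}, which is finite. Proposition~\ref{prop:avg} transfers the limit of the error to $\bm\Xi^\bullet$. With the Hoffman-Wielandt inequality, it also transfers the limit of the spectral distribution.
\end{proof}

\subsubsection{Positivity of the excess error}

A fold of $m$ observations can only probe $m$ directions of a degenerate eigenspace. A tight cluster of sample eigenvalues therefore receives too little variance. This observation completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:pos}
For every $m\ge1$ and $\theta\in(0,\pi)$, and for both versions, $\kappa^\bullet_m(\theta)>0$.
\end{proposition}

\begin{proof}
The constants $C$ depend only on $m$ and $\theta$. Let $D_j=a_{j+8}-a_{j-m}$. Since $y_j\in(a_{j-m},a_j)$, we have $\bm F'(y_j)\succeq D_j^{-2}\sum_{l=j-m}^{j+8}\bm h_l\bm h_l^T$. The inverse of this Wishart matrix has finite fourth moments, so
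\begin{equation}\label{eq:wbound}
\E_h[w_j^4]^{1/4}\le CD_j^2 .
\end{equation}
Also $o_{ij}\le Cw_j|\bm h_i|^2/(a_i-y_j)^2$ by \eqref{eq:wo}. Let $\mathcal C$ be a set of $L$ indices, and let $\delta_j$ be the distance from $[a_{j-m},a_j]$ to $\{a_i:i\in\mathcal C\}$. Using $\sum_io_{ij}=1$ and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:cluster}
\sum_{i\in\mathcal C}\Phi^{\CV}_{m,\theta}(T^i\bm a)=\sum_j\E_h\Big[w_j\sum_{i\in\mathcal C}o_{ij}\Big]\le C\sum_j\min\Big(D_j^2,\frac{LD_j^4}{\delta_j^2}\Big).
\end{equation}

We apply these translation invariant bounds to $\mathcal X$. By (S1), with probability tending to $1$ as $R\to\infty$, the following holds for all $x\ge R$: the interval $[-x,x]$ contains between $1.9x$ and $2.1x$ points, and neither of the intervals $\pm[x,x+x^{1/5}]$ is empty. Take $R$ much larger than $L$. On this event, (S2) gives a positive conditional probability to the following arrangement in $[-R,R]$. There are $L$ consecutive points in $[0,1/L]$, which form the cluster $\mathcal C$. All other spacings, and the distances from the two extreme points to $\pm R$, lie in $[1/2,2]$.

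We split the last sum in \eqref{eq:cluster} into three parts.
\begin{itemize}
\item The indices with $\{j-m,\dots,j+8\}\subset\mathcal C$ contribute at most $L\cdot L^{-2}$.
\item The other indices with $[a_{j-m},a_{j+8}]\subset[-R,R]$ have $D_j\le C$. They contribute at most $C\sum_{r\ge1}\min(1,L/r^2)\le C\sqrt L$.
\item The remaining indices have $\delta_j\ge R/2$ and $D_j\le C\delta_j^{1/5}$, and at most $Cx$ of them have $\delta_j\le x$. They contribute at most $CLR^{-1/5}$.
\end{itemize}
Choose $L$ large and then $R$ large. The right-hand side of \eqref{eq:cluster} is then less than $L$, so $\Phi^{\CV}<1$ at some point of the cluster. By \eqref{eq:wbound}, $\Phi^{\RCV}\le C/L^2<1$ at its middle point. Campbell's formula gives $\mathbb P(\Phi^\bullet_{m,\theta}(\bm a)<1)>0$ in both cases.
\end{proof}

\subsubsection{Fold sizes that reach the oracle}

\begin{corollary}
Under Assumption~\ref{ass}, let $m=m(n)$ divide $t$, with $m/t\to0$. The expected Frobenius error of $\bm\Xi^{\CV}$ converges to $\mathcal E^O$ if and only if $m\to\infty$.
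\end{corollary}

\begin{proof}
If $m$ does not tend to infinity, it is constant along a subsequence, and Theorem~\ref{thm:main} applies. The converse is essentially known. By convexity and Proposition~3.1 of \citet{lbp2025},
\[
\E\,\tau\big((\bm\Xi^{\CV}-\bm\Sigma)^2\big)\le\E\,\tau\big((\bm\Xi^H-\bm\Sigma)^2\big)=\tau(\bm\Sigma^2)-\Big(1-\frac2m\Big)\E\,\tau\big(\diag(\bm V_\inn^T\bm\Sigma\bm V_\inn)^2\big).
\]
For bounded continuous $\varphi$, the last trace is at least $2\tau(\bm\Sigma\varphi(\bm E_\inn))-\tau(\varphi(\bm E_\inn)^2)$. This tends to $\int(2\xi\varphi-\varphi^2)\rho$ by \citet{lp2011}. Letting $\varphi$ approach $\xi$ bounds the upper limit of the error by $\mathcal E^O$. The matching lower bound follows from Jensen's inequality, because $\bar{\bm\Xi}^{\CV}$ has eigenvectors $\bm V$.
\end{proof}

Using more splits of the same size does not help. For any family of test sets of size $m$ chosen independently of the data, the proof of \eqref{eq:avg} applies with $1/k$ replaced by the expected proportion of ordered pairs of test sets that intersect. Theorem~\ref{thm:main} therefore holds, with the same limit, for the average over all $\binom tm$ test sets and for the average over a growing number of independent uniform splits.

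\subsection{White inverse Wishart case}\label{sec:iw}

In the model of \citet{lbp2025}, $\bm\Sigma$ is a white inverse Wishart matrix with mean $\Id$ and $\tau(\bm\Sigma^2)\to1+p$. We include $\bm\Sigma=\Id$ as the case $p=0$. The functions $\xi$, $\theta$ and $\rho$ are then elementary.

\begin{corollary}\label{cor:iw}
Fix $p\ge0$, $q\in(0,1)$ and $m\ge1$, and let the data be Gaussian given $\bm\Sigma$. Then, in probability,
\begin{equation}
\tau\big((\bm\Xi^\bullet-\bm\Sigma)^2\big)\to\frac{pq}{p+q}+\frac1{\pi q}\int\Big(\frac{p\lambda+q}{p+q}\Big)^{3/2}\kappa_m^\bullet\big(\theta(\lambda)\big)\sin\theta(\lambda)\,\frac{d\lambda}{\sqrt\lambda},
\end{equation}
where
\begin{equation}\label{eq:cos}
\cos\theta(\lambda)=\frac{(2p+q)\lambda+q(1-q)}{2\sqrt{(p+q)\lambda(p\lambda+q)}}
\end{equation}
and the integral runs over the interval on which the right-hand side of \eqref{eq:cos} is less than $1$.
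\end{corollary}

\begin{proof}
The $S$-transform of $H$ is $1-px$ \citep{pb2020}. With it, equation~\eqref{eq:mp} becomes
\[
(p\lambda+q)\zeta^2-\big((2p+q)\lambda+q(1-q)\big)\zeta+(p+q)\lambda=0 .
\]
The product and the sum of its conjugate roots give $\xi=(p\lambda+q)/(p+q)$ and \eqref{eq:cos}. Then $\rho=\sin\theta/(\pi q\sqrt{\lambda\xi})$. Since $\rho$ has mean $1$ and variance $p+q$, we get $\mathcal E^O=pq/(p+q)$.

It remains to check Assumption~\ref{ass} for almost every sequence $\bm\Sigma$. The extreme eigenvalues of $\bm\Sigma$ converge to the ends of the support $[\sigma_-,\sigma_+]$ of $H$ \citep{baiyin1993}. The edges $e$ of $\rho_n$ correspond, through $u=e/\zeta_n(e)$, to the real solutions of
\[
q_n\tau\big(\bm\Sigma^2(u-\bm\Sigma)^{-2}\big)=1
\]
\citep{sc1995}. The integral $\int\sigma^2(u-\sigma)^{-2}dH(\sigma)$ is infinite on $[\sigma_-,\sigma_+]$, because $H$ is either a point mass or has a positive density with square-root edges. By Fatou's lemma and compactness, the left-hand side exceeds $1$ on a fixed neighbourhood of this interval for large $n$. It is monotone on each side of it, and equals $q_n<1$ at $u=0$.

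There are thus exactly two solutions. They stay away from $0$ and from the spectrum of $\bm\Sigma$, and the two edges converge to those of $\rho$. The lower bound on $\rho_n$ follows from its locally uniform convergence on $\{\rho>0\}$. We may therefore apply Theorem~\ref{thm:main} conditionally on $\bm\Sigma$.
\end{proof}

\subsubsection{Comparison with the sample covariance}

For $\bm\Sigma=\Id$ and small $q$, all the angles are small. We bound $\kappa^\bullet_m$ from below in this regime using close pairs of eigenvalues, the mechanism noticed by \citet{bartz2016}. We need the following consequence of (S2). Take two consecutive points of $\mathcal X$ in a bounded interval, and condition on all the points of $\mathcal X$ except one of these two. Then their distance $\delta$ has a conditional density $f$ with
\begin{equation}\label{eq:repulsion}
f(\delta)\ge c\,\delta\quad\text{for }0<\delta<\delta_0,
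\end{equation}
where $c,\delta_0>0$ depend on the conditioning.

\begin{proposition}\label{prop:small}
For every $m\ge1$ and both versions, $\displaystyle\liminf_{\theta\to0}\frac{\kappa^\bullet_m(\theta)}{\theta^2\log(1/\theta)}>0$.
\end{proposition}

\begin{proof}
Let $\varepsilon=\tan\theta/\pi$, and write $\bm F(y)=-\bm h_0\bm h_0^T/y+\bm R(y)-\varepsilon^{-1}\Id$. Put
\[
Z=1+|\bm h_0|^2\Big(1+\frac2{|a_{-1}|}\Big)+\sup_{[a_{-1}/2,\,0]}\big(\|\bm R\|+\|\bm R'\|\big).
\]
We claim that, for an absolute constant $C$,
\begin{equation}\label{eq:pert}
m\,o_{00}w_0\ge|\bm h_0|^2+2\varepsilon\,\bm h_0^T\bm R(0)\bm h_0-C\varepsilon^2Z^3 .
\end{equation}
If $\varepsilon Z>1/4$, the right-hand side is negative for $C\ge24$. Otherwise, let $\bm c(y)=(\Id-\varepsilon\bm R(y))^{-1}\bm h_0$. The function $y+\varepsilon\bm h_0^T\bm c(y)$ changes sign on $[a_{-1}/2,0]$, and $\bm F(y)\bm c(y)=0$ at its zero. Since $n_+(\bm F)\le1$ on this interval, the zero is $y_0$. It satisfies $|y_0|\le2\varepsilon Z$.

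At $y_0$ we have $\bm c^T\bm F'\bm c=\varepsilon^{-2}+\bm c^T\bm R'\bm c$. As $\pi^2/\sin^2\theta\ge\varepsilon^{-2}$, equation~\eqref{eq:wo} gives
\[
m\,o_{00}w_0\ge\frac{|\bm c|^2}{(1+\varepsilon^2\bm c^T\bm R'\bm c)^2}.
\]
Now $|\bm c|^2\le2Z$, and $|\bm c|^2\ge\bm h_0^T(\Id+2\varepsilon\bm R(y_0))\bm h_0$ because $(1-x)^{-2}\ge1+2x$ for $x<1$. Together with $\|\bm R(y_0)-\bm R(0)\|\le2\varepsilon Z^2$, this proves \eqref{eq:pert}.

Both local factors are at least $\E_h[o_{00}w_0]$. The matrix $\bm R(0)$ is independent of $\bm h_0$, and $\E_h\bm R(0)=s(\bm a)\Id$. Hence
\begin{equation}
\Phi^\bullet_{m,\theta}(\bm a)\ge1+2\varepsilon s(\bm a)-C\varepsilon^2\,\E_hZ^3 .
\end{equation}
Let the point of index $0$ approach its right neighbour to a distance $\delta$, the other points being fixed. Then $s(\bm a)=1/\delta+O(1)$ and $\E_hZ^3=O(\delta^{-6})$. After decreasing $\delta_0$, we get $\Phi^\bullet-1\ge\varepsilon/\delta$ for $\varepsilon^{1/6}\le\delta\le\delta_0$ and small $\varepsilon$. By \eqref{eq:repulsion}, the conditional mean of $(\Phi^\bullet-1)^2$ is at least $c\,\varepsilon^2\log(\delta_0\varepsilon^{-1/6})$. Campbell's formula and Fatou's lemma conclude the proof.
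\end{proof}

\begin{corollary}
Let $\bm\Sigma=\Id$, let the data be Gaussian, and fix $m\ge1$. There is $c_m>0$ such that, for all small $q$, the limiting error of both versions of CV is at least $c_m\,q\log(1/q)$. The limiting error of the sample covariance is $q$.
\end{corollary}

\begin{proof}
Here $\xi=1$. Equation~\eqref{eq:cos} gives $\sin^2\theta=(\lambda_+-\lambda)(\lambda-\lambda_-)/(4\lambda)$ with $\lambda_\pm=(1\pm\sqrt q)^2$, and $\theta<\pi/2$. So $\theta^2$ is of order $q$ on the middle half of $[\lambda_-,\lambda_+]$, whose mass under $\rho$ is bounded below. Apply Corollary~\ref{cor:iw} and Proposition~\ref{prop:small}. The limiting error of $\bm E$ is the variance of $\rho$, which is $q$.
\end{proof}

\subsection{Minimum variance portfolios}

Portfolio selection uses the inverse of the estimator. Up to a term that does not depend on $\bm\Xi$, the minimum variance loss of \citet{elw2019} is
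\begin{equation}
\mathcal R(\bm\Xi)=\frac{\tau(\bm\Xi^{-1}\bm\Sigma\bm\Xi^{-1})}{\tau(\bm\Xi^{-1})^2}.
\end{equation}
Under Assumption~\ref{ass}, it is bounded in probability for both $\bm E$ and $\bm\Xi^O$, because their condition numbers are.

\begin{corollary}
Under Assumption~\ref{ass} and for $m=1$, $\mathcal R(\bm\Xi^{\RCV})\to\infty$ in probability.
\end{corollary}

\begin{proof}
Let $\delta=a_0-a_{-1}$ and $D=a_1-a_{-2}$. Since $y_0\in(a_{-1},a_0)$,
\[
F'(y_0)\ge\frac{h_{-1}^2+h_0^2}{\delta^2}+\frac{h_{-2}^2+h_1^2}{D^2}\ge\frac2{\delta D}\sqrt{(h_{-1}^2+h_0^2)(h_{-2}^2+h_1^2)}.
\]
The inverse square root of a $\chi^2_2$ variable is integrable, so $0<\Phi^{\RCV}_{1,\theta}\le C_\theta\,\delta D$. By \eqref{eq:repulsion} and Campbell's formula, $\E[(\Phi^{\RCV}_{1,\theta})^{-2}]=\infty$ for every $\theta$.

Write $\bm\Xi=\bm\Xi^{\RCV}$. By Theorem~\ref{thm:main}, the spectral distribution of $\bm\Xi^{-1}$ converges to a probability law with infinite second moment. Thus $\tau(\bm\Xi^{-2})\to\infty$ in probability. Let $f_M$ be the fraction of the eigenvalues of $\bm\Xi^{-1}$ above $M$. The Cauchy-Schwarz inequality gives
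\[
\tau(\bm\Xi^{-1})\le M+\sqrt{f_M\,\tau(\bm\Xi^{-2})}.
\]
Letting $n\to\infty$ and then $M\to\infty$ shows that $\tau(\bm\Xi^{-1})^2/\tau(\bm\Xi^{-2})\to0$. Finally, $\mathcal R(\bm\Xi)\ge c\,\tau(\bm\Xi^{-2})/\tau(\bm\Xi^{-1})^2$ by (H2).
\end{proof}

\section{Conclusion}

We computed the limiting Frobenius error of CV with folds of fixed size, LOO included, for Gaussian data with a regular population spectrum and $q<1$. Averaging over the folds removes the randomness of the split. It leaves the fluctuations of the eigenvalue spacings of the full sample, which all the folds share. These multiply the oracle eigenvalues by a universal random factor and produce a strictly positive excess error.

In this setting, the folds must contain a growing number of observations for either estimator to reach the oracle, however many splits are averaged. With folds of fixed size, CV can do worse than the sample covariance, and the rotational invariant LOO estimator has an unbounded portfolio loss. These results concern the estimators without post-processing. They do not cover the isotonic regression of \citet{bartz2016}, which pools neighbouring eigenvalues.

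Several questions remain open. We have no closed form for $\kappa^\bullet_m$ beyond its expression as an expectation over the sine process. \citet{lbp2025} report from simulations that $\bm\Xi^{\CV}$ beats $\bm\Xi^{\RCV}$. For folds of fixed size this would follow from $\kappa^{\CV}_m<\kappa_m^{\RCV}$, an inequality about the sine process alone, which we have not proved. We also expect formula~\eqref{eq:main} to hold for noise with independent light-tailed entries, but our proof uses the Gaussian assumption.

\end{document}
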